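# ON SEQUENTIALLY CONTINUOUS OPERATIONS ON CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask whether a map on the proper lower semicontinuous convex functions on a Banach space $X$ must be continuous for the Mosco topology once it is continuous along Mosco convergent sequences. For reflexive $X$ and completely regular targets, this is true of every Borel map. It is true of all maps exactly when the density of $X$ is not a sequential cardinal, in particular below the first weakly inaccessible cardinal. Yet for nonseparable reflexive $X$ the Mosco topology is neither sequential nor normal. For nonreflexive $X$, every Mosco sequentially continuous map into a Hausdorff space is constant. For the slice topology of a weakly compactly generated space $X$, all sequentially continuous real functions are continuous if and only if $X$ is Asplund and its density is not sequential.

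## 1. Introduction

For a real Banach space $X$, write $\Gamma(X)$ for the set of proper lower semicontinuous convex functions on $X$, and $\mathscr C(X)$ for the set of nonempty closed convex subsets of $X$. Stability theorems in convex analysis are commonly phrased in terms of the following convergence [**15**].

DEFINITION. A sequence $\langle f_n\rangle$ in $\Gamma(X)$ is *Mosco convergent* to $f\in\Gamma(X)$ if, for all $x\in X$,

(i) $f_n(x_n)\to f(x)$ for some sequence $\langle x_n\rangle$ tending to $x$ in norm, and

(ii) $\liminf f_n(x_n)\ge f(x)$ for every sequence $\langle x_n\rangle$ tending to $x$ weakly.

Beer [**3**] showed that this is exactly sequential convergence in the *Mosco topology* $\tau_M$. A subbasic open set for $\tau_M$ consists of the functions whose epigraphs meet a given open subset of $X\times R$, or miss a given weakly compact one. For reflexive $X$, Mosco [**16**] had proved that the Young-Fenchel transform is sequentially continuous. In [**4**], Beer proved that it is $\tau_M$-continuous, and pointed out that this says more when $X$ is nonseparable, since $\tau_M$ is then not first countable.

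How much more does it say? Is there *any* operation on $\Gamma(X)$ that is sequentially continuous without being continuous? We allow values in an arbitrary completely regular space. This covers all topological vector spaces, as well as $\langle\Gamma(Y),\tau_M\rangle$ for reflexive $Y$. The answer involves a notion from set theory.

DEFINITION. A cardinal $\kappa$ is *sequential* if some real function on the Cantor cube $2^\kappa$ is sequentially continuous but not continuous.

By a theorem of Mazur [**14**], no cardinal below the first weakly inaccessible one is sequential. Hence the usual axioms of set theory, if consistent, do not prove that sequential cardinals exist.

For reflexive $X$, we show that a sequentially continuous, discontinuous operation exists if and only if the density of $X$ is sequential, and that such an operation is never Borel (Corollary 3.5). Large cardinals aside, $\tau_M$ can therefore be recovered from Mosco's definition alone: it is the finest completely regular topology with the given convergent sequences. This happens although, for nonseparable reflexive $X$, the space $\langle\Gamma(X),\tau_M\rangle$ is not sequential, or even a $k$-space. Nor is it normal, which settles the paracompactness question that closes [**4**] (Theorem 3.8).

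For nonreflexive $X$, Beer and Borwein [**6**] proved that the particular topology $\tau_M$ fails to be Hausdorff. We prove that every Mosco sequentially continuous map into a Hausdorff space is then constant (Theorem 3.7). Thus no Hausdorff topology at all is compatible with Mosco convergence. The accepted substitute for $\tau_M$ without reflexivity is the slice topology [**5**], and for it we answer the question in all weakly compactly generated spaces (Corollary 3.4). All these results hold for $\mathscr C(X)$ as well.

The closest earlier automatic continuity theorems concern products of first countable spaces [**14**, **17**], dyadic compacta and topological groups [**1**], and spaces of continuous functions [**9**]. From Mazur and Noble we borrow the plan of treating a dense "countably supported" subspace first and reaching the other points by Cantor cubes (see also [**9**, Proposition 5.7]). As $\Gamma(X)$ comes with no coordinates, both steps need constructions from convex analysis. These are Lemmas 2.3 and 2.4.

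## 2. Preliminaries and additional notation

We write $\theta$ for the origin of $X$, $B$ and $B^*$ for the closed unit balls of $X$ and $X^*$, and $\operatorname{dens}X$ for the least cardinality of a dense subset of $X$. Products with $R$ carry the maximum norm. The conjugate of $f$ is $f^*$, and $\operatorname{dom}f=\{x:f(x)<\infty\}$. We identify $C\in\mathscr C(X)$ with its indicator function $I_C$, whose conjugate is the support function $s_C$. Throughout, $\mathscr H$ stands for either $\Gamma(X)$ or $\mathscr C(X)$, and
$$\Sigma=\{f\in\mathscr H:\operatorname{dom}f\text{ is separable}\}.$$

The *gap* between two sets is $D(K,L)=\inf\{\|a-b\|:a\in K,\ b\in L\}$. The *slice topology* $\tau_S$ is the weakest topology making $f\to D(K,\operatorname{epi}f)$ continuous for every nonempty closed bounded convex $K\subset X\times R$. It is Hausdorff and completely regular. We use two known facts [**5**, §§2.4, 8.1, 8.2]. First, $\tau_M\subset\tau_S$, with equality when $X$ is reflexive. Second, $\tau_S$ is the topology of Joly [**12**], generated by the sets
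$$P(u,\varepsilon,\alpha)=\{f: f(x)<\alpha\text{ for some }x\text{ with }\|x-u\|<\varepsilon\},$$
$$Q(v,\varepsilon,\alpha)=\{f: f^*(y)<\alpha\text{ for some }y\text{ with }\|y-v\|<\varepsilon\},$$
where $u\in X$, $v\in X^*$, $\varepsilon>0$ and $\alpha\in R$. (These facts contain the bicontinuity theorem of [**4**], which we use and do not reprove.) Thus a net $\langle f_\lambda\rangle$ is $\tau_S$-convergent to $f$ if and only if, for all rational $\alpha$ and $\varepsilon>0$,

(P) $f(x)<\alpha$ implies that eventually $f_\lambda\in P(x,\varepsilon,\alpha)$;

(Q) $f^*(y)<\alpha$ implies that eventually $f_\lambda\in Q(y,\varepsilon,\alpha)$.

Mosco convergence of a sequence amounts to (P) together with (ii). Condition (P) is automatic if $f_\lambda\le f$ for all $\lambda$, and (Q) is automatic if $f_\lambda\ge f$ for all $\lambda$. In particular,
$$f=\tau_S\text{-}\lim_Y\,(f+I_Y),\tag{1}$$
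where $Y$ runs through the closed separable subspaces meeting $\operatorname{dom}f$, directed by inclusion. So $\Sigma$ is dense in $\mathscr H$.

The Fenchel duality theorem states that $(g+h)^*(y)=\min_w\,[g^*(w)+h^*(y-w)]$ whenever $g,h\in\Gamma(X)$ and $g$ is bounded above near a point of $\operatorname{dom}h$. As a special case,
$$\min_{w\in v+\varepsilon B^*}f^*(w)=\sup_{x\in X}\ \big[\langle v,x\rangle-f(x)-\varepsilon\|x\|\big].\tag{2}$$

The first two lemmas are of a familiar kind; see [**13**] for general sum theorems.

LEMMA 2.1. *Let $X$ be a Banach space, $f\in\mathscr H$ and $x_0\in\operatorname{dom}f$. Then $f$ is the $\tau_S$-limit, and hence the Mosco limit, of a sequence of members of $\mathscr H$ each bounded above near $x_0$.*

PROOF. Let $g_m$ be the lower semicontinuous hull of $x\to\inf\{f(u):\|u-x\|\le1/m\}$. It is convex, it is at most $f(x_0)$ near $x_0$, and it is an indicator function if $f$ is. Since $g_m^*=f^*+\|\cdot\|/m$, each $g_m$ is proper and (Q) holds. Since $g_m\le f$, so does (P). □

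LEMMA 2.2. *Let $g\in\Gamma(X)$ be bounded above near $x_0$, and let $C_\lambda,C\in\mathscr C(X)$ contain $x_0$. If $C_\lambda\to C$ in $\tau_S$, then $g+I_{C_\lambda}\to g+I_C$ in $\tau_S$. The same implication holds for Mosco convergence of sequences.*

PROOF. Let $x\in C$, $g(x)<\alpha$ and $\varepsilon>0$. For small $t>0$, convexity shows that the point $(1-t)x+tx_0$ of $C$ has a neighborhood on which $g<\alpha$ and which lies within $\varepsilon$ of $x$. Eventually $C_\lambda$ meets this neighborhood. This gives (P) in both cases.

In the slice case, suppose $(g+I_C)^*(y)<\alpha$. By Fenchel duality, $y=y_1+y_2$ with $g^*(y_1)+s_C(y_2)<\alpha$. Eventually there is $w_\lambda$ with $\|w_\lambda-y_2\|<\varepsilon$ and $s_{C_\lambda}(w_\lambda)<\alpha-g^*(y_1)$. Then $(g+I_{C_\lambda})^*(y_1+w_\lambda)<\alpha$, which is (Q). In the Mosco case, (ii) follows from (ii) for the sets and the weak lower semicontinuity of $g$. □

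A Banach space is *weakly compactly generated* (WCG) if it is the closed span of a weakly compact set, and *Asplund* if its separable subspaces have separable duals. Reflexive spaces have both properties. Every WCG Asplund space has a *shrinking Markushevich basis* [**11**, Chapter 6]. This is a biorthogonal system $(e_j,e_j^*)_{j\in J}$ such that the spans of the $e_j$ and of the $e_j^*$ are norm dense in $X$ and $X^*$, respectively. In such a space we fix one with $\|e_j\|=1$. Then $|J|\le\operatorname{dens}X$, and approximating $y$ by finite combinations of the $e_j^*$ shows that
$$\{j\in J:|\langle y,e_j\rangle|\ge\varepsilon\}\text{ is finite for all }y\in X^*\text{ and }\varepsilon>0.\tag{3}$$
We regard the points of the cube $2^J$ as subsets of $J$.

LEMMA 2.3. *Let $X$ be a WCG Asplund space, give $\mathscr H$ the slice topology, and let $f\in\mathscr H$. There are continuous maps $\varphi_{m,n}\colon2^J\to\mathscr H$, each sending countable sets into $\Sigma$, such that $f=\lim_m\lim_n\varphi_{m,n}(J)$.*

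PROOF. For $A\subset J$, let $K_A$ be the closed convex hull of $\{\theta\}\cup\{\pm e_j:j\in A\}$. Suppose $A_\lambda\to A$ in $2^J$. Each finite subset of $A$ is eventually contained in $A_\lambda$, so $\langle K_{A_\lambda}\rangle$ and $K_A$ satisfy (P). If $s_{K_A}(y)<\beta<\alpha$, then $\beta>0$, and the finite set $\{j:|\langle y,e_j\rangle|\ge\beta\}$ misses $A$. Eventually it misses $A_\lambda$, and then $s_{K_{A_\lambda}}(y)\le\beta$. This gives (Q), so $A\to K_A$ is continuous.

Take $x_0$ and $\langle g_m\rangle$ as in Lemma 2.1, and put
$$\varphi_{m,n}(A)=g_m+I_{x_0+nK_A}.$$
By Lemma 2.2 this map is continuous, and it clearly sends countable sets into $\Sigma$. The sets $x_0+nK_J$ increase with $n$ and have dense union, so they converge to $X$. By Lemma 2.2 again, $\lim_n\varphi_{m,n}(J)=g_m$. □

The next lemma replaces nets by sequences, at the price of changing the limit.

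LEMMA 2.4. *Let $X$ be a WCG Asplund space, and give $\mathscr H$ the slice topology. If two subsets $\mathscr A,\mathscr B$ of $\Sigma$ have a common closure point $f\in\mathscr H$, then some sequence in $\mathscr A$ and some sequence in $\mathscr B$ converge to the same member of $\Sigma$.*

PROOF. For $A\subset J$, let $E_A$ and $E_A^*$ be the rational spans of $\{e_j:j\in A\}$ and $\{e_j^*:j\in A\}$, and let $X_A$ be the closure of $E_A$. Consider those sets $P(u,\varepsilon,\alpha)$ and $Q(v,\varepsilon,\alpha)$ that contain $f$ and have $u\in E_A$, $v\in E_A^*$ and $\varepsilon,\alpha$ rational. Let $\mathscr N_A$ be the family of their finite intersections. It is countable when $A$ is.

There is a countable $A\subset J$ for which $Y=X_A$ meets $\operatorname{dom}f$ and has these properties:

(a) for all $v\in E_A^*$ and rational $\varepsilon>0$, the supremum in (2) is unchanged when $x$ is restricted to $Y$;

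(b) each set in $\mathscr N_A$ contains a member of $\mathscr A$ and a member of $\mathscr B$ whose domains lie in $Y$.

To see this, note that every separable subset of $X$ lies in $X_{A'}$ for some countable $A'$. Start with a countable $A_0$ such that $X_{A_0}$ meets $\operatorname{dom}f$. Given $A_n$, choose a maximizing sequence in (2) for each $v\in E^*_{A_n}$ and rational $\varepsilon>0$. Choose also a member of $\mathscr A$ and a member of $\mathscr B$ in each set of $\mathscr N_{A_n}$. Take a countable $A_{n+1}\supset A_n$ such that $X_{A_{n+1}}$ contains these sequences and the domains of these functions. Then $A=\bigcup A_n$ is as required.

Enumerate $\mathscr N_A$. By (b), there is $g_m\in\mathscr A$ that lies in the first $m$ sets and has $\operatorname{dom}g_m\subset Y$. We claim that $\langle g_m\rangle$ converges to $h=f+I_Y\in\Sigma$. The same argument applies to $\mathscr B$, so the claim proves the lemma. Fix rational $\alpha$ and $\varepsilon>0$.

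Suppose $h(x)<\alpha$. Then $x\in Y$, so $\|x-u\|<\varepsilon$ for some $u\in E_A$. Hence $P(u,\varepsilon,\alpha)\in\mathscr N_A$, and eventually $g_m\in P(u,\varepsilon,\alpha)\subset P(x,2\varepsilon,\alpha)$. This gives (P).

Suppose $h^*(y)<\alpha$. Choose $v'\in E_J^*$ with $\|v'-y\|<\varepsilon$, and delete its terms with indices outside $A$ to obtain $v\in E_A^*$. The functional $v'-v$ vanishes on $Y$, so $\langle v,x\rangle-\varepsilon\|x\|\le\langle y,x\rangle$ for $x\in Y$. By (2) and (a),
$$\min_{w\in v+\varepsilon B^*}f^*(w)=\sup_{x\in Y}\big[\langle v,x\rangle-f(x)-\varepsilon\|x\|\big]\le h^*(y)<\alpha.$$
Hence $Q(v,2\varepsilon,\alpha)\in\mathscr N_A$. So for large $m$ there is $w_m$ with $\|w_m-v\|<2\varepsilon$ and $g_m^*(w_m)<\alpha$. Because $\operatorname{dom}g_m\subset Y$, we have $g_m^*(w_m+v'-v)=g_m^*(w_m)$. As $\|w_m+v'-v-y\|<3\varepsilon$, it follows that $g_m\in Q(y,3\varepsilon,\alpha)$. This gives (Q). □

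## 3. Results

Our first theorem needs no restriction on the density of $X$.

THEOREM 3.1. *Let $X$ be a WCG Asplund space, give $\mathscr H$ the slice topology, and let $F\colon\Sigma\to R$ be sequentially continuous. For each $f\in\mathscr H$, the number $F(f+I_Y)$ has the same value $\hat F(f)$ for all sufficiently large closed separable subspaces $Y$. The function $\hat F$ is a continuous extension of $F$ to $\mathscr H$.*

PROOF. The neighborhoods of $f$ trace a filter on the dense set $\Sigma$. We claim that $F$ has a limit in $[-\infty,\infty]$ along this filter. If not, there are reals $a<b$ such that $f$ lies in the closures of both $\{g\in\Sigma:F(g)<a\}$ and $\{g\in\Sigma:F(g)>b\}$. Lemma 2.4 and sequential continuity then produce $h\in\Sigma$ with $b\le F(h)\le a$, which is absurd.

Call the limit $\hat F(f)$, and let $\langle V_n\rangle$ be a neighborhood base at $\hat F(f)$ in $[-\infty,\infty]$. By (1), there are separable subspaces $Y_n$ with $F(f+I_Y)\in V_n$ whenever $Y\supset Y_n$. So $F(f+I_Y)=\hat F(f)$ for every closed separable $Y$ containing all the $Y_n$. In particular $\hat F$ is finite and agrees with $F$ on $\Sigma$.

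Finally, given $\varepsilon>0$, choose an open neighborhood $U$ of $f$ with $|F-\hat F(f)|\le\varepsilon$ on $U\cap\Sigma$. Taking limits gives $|\hat F-\hat F(f)|\le\varepsilon$ on $U$. □

THEOREM 3.2. *Let $X$ be a WCG Asplund space, and let $F$ be a sequentially continuous map of $\langle\mathscr H,\tau_S\rangle$ into a completely regular space. Then $F$ is continuous in each of the following cases:*

(a) *$\operatorname{dens}X$ is not sequential;*

(b) *the restriction of $F$ to each compact subset of $\mathscr H$ is Borel.*

PROOF. By complete regularity we may assume that $F$ is real valued. Apply Theorem 3.1 to $F|_\Sigma$. The difference $G=F-\hat F$ is sequentially continuous and vanishes on $\Sigma$, and we must show that $G=0$. By Lemma 2.3, it suffices to prove that $\psi(J)=0$ for each $\psi=G\circ\varphi_{m,n}$. Such a function $\psi$ is sequentially continuous on $2^J$ and vanishes at all countable sets.

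In case (a), $\psi$ is continuous, because $2^J$ is a retract of $2^{\operatorname{dens}X}$. The finite sets are dense in $2^J$, so $\psi=0$.

In case (b), the set $S=\{A:\psi(A)\ne0\}$ is Borel and so has the Baire property. Thus there are an open set $O$ and dense open sets $O_1,O_2,\dots$ such that $S\cap W=O\cap W$, where $W=\bigcap O_k$. Since $2^J$ satisfies the countable chain condition, we may shrink each $O_k$ to a dense countable union of basic clopen sets. Then $W$ is still dense, and there is a countable $J_0\subset J$ such that membership of $A$ in $W$ depends only on $A\cap J_0$.

If $O$ were nonempty, we could pick $A\in O\cap W$. For a suitable finite $J_1$, the countable set $A\cap(J_0\cup J_1)$ would also lie in $O\cap W\subset S$, which is impossible. So $\psi$ vanishes on $W$. The traces on $J_0$ of members of $W$ are dense in the metrizable space $2^{J_0}$, so some sequence $\langle A_k\rangle$ of them converges to $J_0$. The sets $A_k\cup(J\setminus J_0)$ lie in $W$ and converge to $J$. Hence $\psi(J)=0$. □

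We turn to necessary conditions. Recall that $X$ has Corson's *property* (C) if a family of closed convex subsets of $X$ has nonempty intersection whenever all its countable subfamilies do.

THEOREM 3.3. *Let $X$ be a Banach space such that every sequentially continuous real function on $\langle\mathscr H,\tau_S\rangle$ is continuous. Then $\operatorname{dens}X$ is not sequential, $X$ is Asplund, and $X$ has property* (C).

PROOF. Suppose first that $\kappa=\operatorname{dens}X$ is sequential. By a theorem of Balcar, Główczyński and Jech [**2**], there is a monotone subadditive function $\mu$ on the subsets of $\kappa$ such that $\mu(\kappa)=1$, $\mu$ vanishes on finite sets, and $\mu(A_n)\to0$ whenever $A_n\downarrow\varnothing$. It follows that $\mu$ vanishes on countable sets. For $u\colon\kappa\to R$, put
$$p(u)=\inf\{t>0:\mu\{\xi:|u(\xi)|>t\}\le t\}.$$
Then $|p(u)-p(u')|\le p(u-u')$. Also $p(u_n)\to0$ if $u_n\to0$ pointwise, because $\bigcup_{m\ge n}\{|u_m|>t\}\downarrow\varnothing$. So $p$ is sequentially continuous on $R^\kappa$.

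By the Riesz lemma and transfinite induction, choose points $x_\xi$ $(\xi<\kappa)$ at mutual distances at least $3$. The function
$$F(f)=p\big(\xi\to d((x_\xi,0),\operatorname{epi}f)\big)$$
is sequentially continuous, and $F(I_X)=0$. If $Y$ is a closed separable subspace, then $d(x_\xi,Y)>1$ for all but countably many $\xi$, so $F(I_Y)=1$. By (1), $F$ is discontinuous, contrary to hypothesis.

Suppose next that $X$ is not Asplund. Then, after scaling, there is a nonempty weak\* compact $L\subset X^*$ whose nonempty relatively weak\* open subsets all have diameter greater than $3$ [**7**, §I.5]. We use the usual splitting construction (cf. [**21**]), indexed by finite binary words $s$ and starting from $U_\varnothing=L$. Given a nonempty relatively open $U_s$, choose $x\in B$ and $c\in R$ such that both
$$U_{s0}=\{y\in U_s:\langle y,x\rangle<c\}\quad\text{and}\quad U_{s1}=\{y\in U_s:\langle y,x\rangle>c+3\}$$
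are nonempty. Let $L_0=\bigcap_n\bigcup_{|s|=n}\overline{U_s}$, with weak\* closures. This compact set maps continuously onto the Cantor set, and points in different fibers are at least $3$ apart. Lift the coin-tossing measure to a Radon probability $\nu$ on $L_0$. Every fiber is $\nu$-null.

Put $\rho(y,f)=d((y,0),\operatorname{epi}f^*)$. This distance is attained, as $\operatorname{epi}f^*$ is weak\* closed. For $r>0$, we have $\rho(y,f)<r$ if and only if $f\in Q(y,r,r)$. By (2), $\rho(y,f)>r$ if and only if $\langle y,x\rangle-f(x)-r\|x\|>r$ for some $x$. Hence $\rho$ is $\tau_S$-continuous in $f$ and weak\* lower semicontinuous in $y$. By dominated convergence,
$$F(f)=\int_{L_0}\min\{1,\rho(y,f)\}\,d\nu(y)$$
is sequentially continuous. Clearly $F(I_{\{\theta\}})=0$.

Now let $E$ be a finite dimensional subspace of $X^*$, with annihilator $E_\perp\subset X$. The conjugate of $I_{E_\perp}$ is $I_E$, so $\rho(y,I_{E_\perp})=d(y,E)$. This exceeds $1$ outside countably many fibers, and so $F(I_{E_\perp})=1$. But (P) and (Q) show that $E_\perp\to\{\theta\}$ as $E$ increases. Again $F$ is discontinuous.

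For property (C) we use an iteration in the spirit of Pol [**19**]. Let $\mathscr K$ be a nonempty family of nonempty closed convex sets that is closed under countable intersections. We must show that $\bigcap\mathscr K\ne\varnothing$. Some ball $nB$ meets every member, for otherwise a countable intersection would be empty. Intersecting with it, we may assume that all members lie in one ball. Define
$$F(f)=\sup_{K\in\mathscr K}D(K\times\{0\},\operatorname{epi}f)<\infty.$$
For any countable set of functions $f$, a single $K$ attains all these suprema. So $F$ is sequentially continuous, and therefore continuous.

Let $C\in\mathscr C(X)$ meet every $K\in\mathscr K$, and let $\varepsilon>0$. We have $F(I_C)=0$, and the polytopes in $C$ form a net converging to $C$. So one of them, $T$, satisfies $D(K,T)<\varepsilon$ for all $K$. The compact sets $\{x\in T:d(x,K)\le\varepsilon\}$ have the finite intersection property, and hence a common point $x\in C$. The ball $x+2\varepsilon B$ again meets every $K$. Starting with $C=X$ and repeating this step with $\varepsilon=2^{-n}$, we obtain a Cauchy sequence whose limit lies in every $K$. □

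Theorems 3.2 and 3.3 combine as follows.

COROLLARY 3.4. *Let $X$ be a WCG Banach space. Every sequentially continuous real function on $\langle\mathscr H,\tau_S\rangle$ is continuous if and only if $X$ is Asplund and $\operatorname{dens}X$ is not sequential. For separable $X$, this holds if and only if $X^*$ is separable.*

Call a topology on $\mathscr H$ *compatible with Mosco convergence* if a sequence converges to $f$ in it exactly when it is Mosco convergent to $f$.

COROLLARY 3.5. *Let $X$ be a reflexive Banach space. A map of $\langle\mathscr H,\tau_M\rangle$ into a completely regular space is continuous if and only if it is sequentially continuous and Borel. Moreover, the following are equivalent:*

(a) *$\operatorname{dens}X$ is not sequential;*

(b) *every sequentially continuous map of $\langle\mathscr H,\tau_M\rangle$ into a completely regular space is continuous;*

(c) *$\tau_M$ is the finest completely regular topology on $\mathscr H$ compatible with Mosco convergence.*

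PROOF. Since $\tau_M=\tau_S$, the first assertion and (a)⇒(b) follow from Theorem 3.2. For (b)⇒(c), apply (b) to the identity map. Assume (c), and let $F$ be a sequentially continuous real function. The weakest topology that contains $\tau_M$ and makes $F$ continuous is completely regular and compatible with Mosco convergence. It therefore equals $\tau_M$, so $F$ is continuous. Now (a) follows from Theorem 3.3. □

For the Hilbert space of density $2^{\aleph_0}$, statement (b) thus holds under the continuum hypothesis. It fails if $2^{\aleph_0}$ is real-valued measurable, since a probability measure on all subsets of $\kappa$ that vanishes on points is a sequentially continuous, discontinuous function on $2^\kappa$. By [**20**], statement (b) for this space is therefore independent of ZFC, provided a measurable cardinal is consistent.

Without reflexivity, Mosco convergence admits a double sequence whose rows and diagonals have opposite extremes as limits.

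LEMMA 3.6. *Let $X$ be a nonreflexive Banach space. There are closed convex cones $C_{k,n}$ $(1\le k\le n)$ containing $\theta$ such that*

(a) *for each $k$, the sequence $\langle C_{k,n}\rangle_{n\ge k}$ is Mosco convergent to $\{\theta\}$;*

(b) *for every choice of $n(k)\ge k$, the sequence $\langle C_{k,n(k)}\rangle$ is Mosco convergent to $X$.*

PROOF. We first find a weak\* null sequence $\langle y_j\rangle$ in $X^*$ of one of two kinds:

(I) it is not weakly null;

(II) it is not norm null, but tends to zero uniformly on weakly compact subsets of $X$.

Suppose there is none of kind (I). Then $X^*$ is weakly sequentially complete. Being nonreflexive, it contains a copy of $\ell_1$, by Rosenthal's theorem. By Schur's theorem and our supposition, no normalized sequence in this copy is weak\* null. Hagler and Johnson [**10**] proved that if $X^*$ has an infinite dimensional closed subspace with this property, then $X$ contains $\ell_1$. By Ørno's theorem [**18**], a space containing $\ell_1$ has a sequence of kind (II).

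In case (I), pass to a subsequence on which some element of $X^{**}$ exceeds $1$. Goldstine's theorem gives a bounded sequence $\langle z_n\rangle$ in $X$ with $\langle y_j,z_n\rangle\ge1$ for $j\le n$. Put $S_{k,n}=\{k,\dots,n\}$. In case (II), pass to a subsequence with $\inf\|y_j\|>0$, and choose a bounded sequence $\langle z_n\rangle$ with $\langle y_n,z_n\rangle\ge1$. Put $S_{k,n}=\{n\}$. In both cases define
$$C_{k,n}=\{x\in X:\|x\|\le k\langle y_j,x\rangle\text{ for all }j\in S_{k,n}\}.$$

For (a), let $x_i\in C_{k,n_i}$ converge weakly to $x$, where $n_i\to\infty$. We need only show that $x=\theta$. In case (I), $\|x\|\le k\langle y_j,x\rangle$ for every $j\ge k$, and the right side tends to $0$. In case (II), $\|x_i\|\le k\langle y_{n_i},x_i\rangle\to0$.

For (b), fix $x\in X$, and let $M=\sup\|z_n\|$ and $\eta_k=\sup_{j\ge k}|\langle y_j,x\rangle|$. For $k>M$, put $t_k=(\|x\|+k\eta_k)/(k-M)$. Then $t_k\to0$, and for all $n\ge k$ and $j\in S_{k,n}$,
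$$\|x+t_kz_n\|\le\|x\|+t_kM=k(t_k-\eta_k)\le k\langle y_j,x+t_kz_n\rangle.$$
Thus the points $x+t_kz_{n(k)}\in C_{k,n(k)}$ converge in norm to $x$. □

THEOREM 3.7. *Let $X$ be a nonreflexive Banach space. Every map of $\mathscr H$ into a Hausdorff space that is continuous along Mosco convergent sequences is constant. In particular, no Hausdorff topology on $\mathscr H$ is compatible with Mosco convergence.*

PROOF. Let $F$ be such a map, and let $g\in\mathscr H$ be bounded above near $x_0$. We claim that
$$F(g)=F(g+I_{\{x_0\}}).\tag{4}$$
If not, take disjoint neighborhoods $U$ of the left side and $V$ of the right side. Put $g_{k,n}=g+I_{x_0+C_{k,n}}$. By Lemmas 2.2 and 3.6(a), for each $k$ there is $n(k)\ge k$ with $F(g_{k,n(k)})\in V$. By Lemmas 2.2 and 3.6(b), $F(g_{k,n(k)})\in U$ for large $k$. This contradiction proves (4).

The right side of (4) depends only on $x_0$ and $g(x_0)$. If $\mathscr H=\mathscr C(X)$, applying (4) to $g$ and to $I_X$ gives $F(g)=F(I_X)$. If $\mathscr H=\Gamma(X)$, choose a nonconstant continuous affine function $a$ with $a(x_0)=g(x_0)$. Since $a$ agrees somewhere with the zero function $I_X$, (4) gives $F(g)=F(a)=F(I_X)$. In either case Lemma 2.1 now yields $F(f)=F(I_X)$ for all $f\in\mathscr H$. □

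Finally, we show that Theorem 3.2 does not come from sequentiality of the underlying space. For reflexive $X$, the next theorem answers the question at the end of [**4**].

THEOREM 3.8. *Let $X$ be a WCG Asplund space, and give $\mathscr H$ the slice topology, which is $\tau_M$ if $X$ is reflexive. If $X$ is nonseparable, then $\mathscr H$ contains a closed copy of $N^{\omega_1}$, where $N=\{1,2,\dots\}$. Consequently, each of the following properties of $\mathscr H$ is equivalent to separability of $X$: normality, paracompactness, being sequential, being a $k$-space.*

PROOF. If $X$ is separable, so is $X^*$. Then $\mathscr H$ is second countable, hence metrizable. The space $N^{\omega_1}$ is neither normal nor a $k$-space [**8**, 2.3.E and 3.3.E], so only the embedding needs proof.

Let $X$ be nonseparable. For some $M$, uncountably many $j$ satisfy $\|e_j^*\|\le M$. From the corresponding basis vectors select distinct ones $e_{\xi,n}$, for $\xi<\omega_1$ and $n\ge0$. For $\sigma\in N^{\omega_1}$, let $C_\sigma$ be the closed convex hull of
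$$\{\theta\}\cup\{e_{\xi,0}+e_{\xi,\sigma(\xi)}:\xi<\omega_1\}.$$
For $n\ge1$, the functional $e^*_{\xi,n}$ vanishes on $C_\sigma$ exactly when $\sigma(\xi)\ne n$. So $\sigma\to C_\sigma$ is injective. Also $e^*_{\xi,0}-e^*_{\xi,\sigma(\xi)}$ vanishes on $C_\sigma$, whence
$$d(e_{\xi,0},C_\sigma)\ge1/(2M)\quad\text{for all }\xi\text{ and }\sigma.\tag{5}$$

The map is continuous. Condition (P) holds because each generator depends on a single coordinate of $\sigma$. Given $y$ and $\varepsilon>0$, (3) provides a finite set $T\subset\omega_1$ with $|\langle y,e_{\xi,n}\rangle|<\varepsilon$ for all $\xi\notin T$ and all $n$. If $\sigma'$ agrees with $\sigma$ on $T$, then $s_{C_{\sigma'}}(y)\le s_{C_\sigma}(y)+2\varepsilon$. This gives (Q).

To see that the map is closed, suppose $I_{C_{\sigma_\lambda}}\to f\in\mathscr H$. Passing to a subnet, assume that $\sigma_\lambda\to\sigma$ in the compact space $(N\cup\{\infty\})^{\omega_1}$. It suffices to show that $\sigma\in N^{\omega_1}$, for then $f=I_{C_\sigma}$.

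Suppose $\sigma(\xi)=\infty$. By (5) and (P), $f(e_{\xi,0})=\infty$. By (3), $e_{\xi,n}\to\theta$ weakly as $n\to\infty$. Since $f$ is weakly lower semicontinuous, there is $m$ such that $f>0$ on the weakly compact set
$$K=\{e_{\xi,0}\}\cup\{e_{\xi,0}+e_{\xi,n}:n\ge m\}.$$
Thus $K\times\{0\}$ misses $\operatorname{epi}f$, although it eventually meets $\operatorname{epi}I_{C_{\sigma_\lambda}}$. This contradicts $\tau_M\subset\tau_S$. □

Theorem 3.8 also shows that "completely regular" cannot be weakened to "Hausdorff" in Corollary 3.5(b). For nonseparable reflexive $X$, the sequentially open sets form a strictly finer Hausdorff topology with the same convergent sequences.

The WCG hypothesis cannot simply be dropped from Corollary 3.4. The space $C[0,\omega_1]$ is Asplund and has density $\aleph_1$, but the sets $\{x:x=1\text{ on }[0,\xi],\ x(\omega_1)=0\}$, for $\xi<\omega_1$, show that it fails property (C). We do not know a characterization for the slice topology that is valid in every Banach space.
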